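# Indefinite Defense in the Dynamic Defender-Attacker Blotto Game: Finite Look-Ahead and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic Defender-Attacker Blotto game on a directed cycle with self-loops, a Defender with twice the Attacker's resources survives forever if it survives one step. We determine how far this result extends, for divisible resources on strongly connected directed graphs with a self-loop at every node. A local matching condition characterizes the graphs on which every safe move is winning. On an arbitrary such graph, with $N$ nodes and diameter $D$, a Defender that can survive $T+D$ steps can survive forever once an extra fraction $N/T$ of its resources is spread evenly over the nodes. The order $1/T$ is optimal. Hence the amount of resource needed for indefinite defense can be computed to any accuracy. In contrast, it is undecidable whether this amount equals the outdegree lower bound, and there is a fixed graph on which the winner cannot be computed from the initial state.

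## I. Introduction

Robots that protect a network must keep repositioning as the threat moves. The Colonel Blotto game [4] models competitive allocation without travel. Shishika, Guan, Dorothy and Kumar [1] added travel constraints to obtain the dynamic Defender-Attacker Blotto (dDAB) game, and asked which player wins from a given state. Their Theorem 3, which we call the *cycle theorem*, answers this for directed cycles with self-loops: given enough resources, the Defender wins if and only if it has one safe move.

The closest subsequent work is by Guan et al. [2]. They solve the finite-horizon game on general graphs by a set-valued recursion, define the critical resource ratio $\alpha_T$ for horizon $T$, and prove that splitting does not help the Attacker. Indefinite defense corresponds to the limit of their recursion. To our knowledge, no rate was known for the convergence of $\alpha_T$ to $\alpha_\infty$, and it was open whether the infinite-horizon game is decidable. A variant with limited information appears in [3]. Divisible guards have also been studied in the spy game [5] and in eternal domination [6].

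This paper makes three contributions, for strongly connected graphs with a self-loop at every node:

(i) We characterize the graphs on which every safe move is winning. Among graphs of constant outdegree, these are exactly the graphs for which the cycle theorem holds (Theorem 1).

(ii) We extend the cycle theorem to all such graphs at the price of a small reserve. In particular, $\alpha_T\le\alpha_\infty\le(1+N/T)\alpha_T$ (Theorem 2). The order $1/T$ is attained on a fixed graph (Theorem 4).

(iii) We prove that the exact problem, with no reserve, is undecidable (Theorem 3). Thus Problem 1 of [1] has no general algorithmic solution.

Several ideas come from earlier work. Superposition is from [2], [3]. Translating guards on a Cayley graph and shifting them along a path are familiar from eternal domination [7]. Averaging staggered finite-horizon plans is the idea behind Averaging Fixed Horizon Control [8]. The simulation of a random transition by two players' choices follows [9], and we reduce from an undecidability theorem of Rote [10].

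## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N$ nodes and diameter $D$. Except in Remark 3, **every graph is strongly connected and has a self-loop at each node**. Write $\mathcal N^+(v)$ for the out-neighbors of $v$, $d_v=|\mathcal N^+(v)|$, and $d_{\max}=\max_v d_v$. The set of nodes with an edge into $S$ is $\mathcal N^-(S)$.

For a vector $x\ge0$, let $x(S)$ be its sum over $S$ and let $|x|=x(\mathcal V)$ be its *mass*. We use $e_v$ for a unit vector, $\mathbf 1_S$ for an indicator vector, and $\mathbf 1=\mathbf 1_{\mathcal V}$.

The Defender's state $x_t$ has mass $X$ and the Attacker's state $y_t$ has mass $Y$. By scaling, **we take $Y=1$**. The reachable set $\mathcal R(x)$ consists of the vectors $Kx$, where $K$ is column stochastic and $K_{ij}=0$ unless $(j,i)\in\mathcal E$. Equivalently, $x'\in\mathcal R(x)$ if some nonnegative flow on the edges has outflow $x$ and inflow $x'$. Moves can therefore be added and scaled.

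At each step the Defender picks $x_{t+1}\in\mathcal R(x_t)$. The Attacker observes this choice and picks $y_{t+1}\in\mathcal R(y_t)$. The Attacker wins if $x_t\ge y_t$ fails at some node for some $t\ge1$, and the Defender wins if this never happens.

Let $A$ be the matrix with columns $Ae_v=\mathbf 1_{\mathcal N^+(v)}$. The most that the Attacker can bring to node $i$ is $[Ay_t]_i$. The *safe moves* are therefore
$$\mathcal S(x_t,y_t)=\{x\in\mathcal R(x_t): x\ge Ay_t\}.$$
The cycle theorem states that on a directed cycle with $X\ge2$, the Defender wins if and only if $\mathcal S(x_0,y_0)\neq\emptyset$.

**Problem 1.** When does survival for finitely many steps certify indefinite defense, and can the winner always be computed?

## III. Geometry of Safe Sets

### A. Multi-Step Safe Sets

Following [2], with the index shifted by one, define sets of vectors of arbitrary mass by $W_1(y)=\{x:x\ge Ay\}$ and
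$$W_{T+1}(y)=\{x\in W_1(y):\ \mathcal R(x)\cap W_T(y')\ne\emptyset\ \text{ for all }y'\in\mathcal R(y)\}.\tag{1}$$
By induction these sets are closed, decrease with $T$, and are preserved by adding resource. Let $W_\infty(y)$ be their intersection. Since $\mathcal R(x)$ is compact, $W_\infty$ is a fixed point of (1). Hence, for $1\le T\le\infty$, the Defender can survive $T$ steps from $(x_0,y_0)$ if and only if $\mathcal R(x_0)$ meets $W_T(y_0)$.

Define $Q_T(v)$ by the same recursion, starting from $y=e_v$ and allowing only *concentrated* Attacker states $e_u$. We recall the superposition principle of [2] with a proof.

**Lemma 1 (Superposition).** *If $y=\sum_j\theta_je_{v_j}$ is a convex combination and $x^j\in Q_T(v_j)$, then $\sum_j\theta_jx^j\in W_T(y)$. In particular, $Q_T(v)=W_T(e_v)$.*

*Proof.* The inequality $\sum_j\theta_jx^j\ge Ay$ holds by linearity, which settles $T=1$. For finite $T>1$, let $y'=Fy=\sum_{j,u}\theta_jF_{uv_j}e_u$ be an Attacker move. Choose $x^{j,u}\in\mathcal R(x^j)\cap Q_{T-1}(u)$ for each $u\in\mathcal N^+(v_j)$. Then $\sum_{j,u}\theta_jF_{uv_j}x^{j,u}$ is reachable from $\sum_j\theta_jx^j$, and it lies in $W_{T-1}(y')$ by induction. Intersecting over $T$ gives the case $T=\infty$. The inclusion $W_T(e_v)\subseteq Q_T(v)$ is immediate. ∎

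### B. Critical Resource Ratio

The least $X$ that lasts $T$ steps against every Attacker state, when the Defender chooses its starting allocation, is therefore
$$\alpha_T=\max_v\ \min\{|x|:x\in Q_T(v)\}.$$
We have $d_{\max}=\alpha_1\le\alpha_T\le\alpha_\infty\le N$, because the Defender can remain at $\mathbf 1$ forever.

For finite $T$, each minimum is a rational linear program. It has one allocation for each walk from $v$ with at most $T$ nodes, and one flow for each one-step extension of a walk.

## IV. Strategies and Winning Conditions

### A. Graphs Decided in One Step

By the max-flow min-cut theorem, for any $V'\subseteq\mathcal V$,
$$\mathcal R(x)\text{ contains some }x'\ge\mathbf 1_{V'}\iff x(\mathcal N^-(S))\ge|S|\ \text{ for all }S\subseteq V'.\tag{2}$$
This leads to the following condition on the graph.

**(H)** For every edge $(v,u)$ and every $S\subseteq\mathcal N^+(u)$ with $\mathcal N^-(S)\neq\mathcal V$,
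$$|\mathcal N^+(v)\cap\mathcal N^-(S)|\ge|S|.$$

**Theorem 1 (One-Step Graphs).**

*(a) Let $X\ge d_{\max}$. Every safe move from every state is winning if and only if (H) holds. In that case, the Defender wins if and only if $\mathcal S(x_0,y_0)\ne\emptyset$.*

*(b) Suppose all outdegrees equal $d$. Then $\alpha_\infty=d$ if (H) holds, and $\alpha_\infty\ge d+1$ otherwise. The criterion $\mathcal S(x_0,y_0)\neq\emptyset$ decides the game for all $X\ge d$ if and only if (H) holds.*

*Proof.* (a) Assume (H), and let $I(v)=\{x\ge\mathbf 1_{\mathcal N^+(v)}:|x|=X\}$. Take $x\in I(v)$, an edge $(v,u)$, and $S\subseteq\mathcal N^+(u)$. If $\mathcal N^-(S)=\mathcal V$, then $x(\mathcal N^-(S))=X\ge|S|$. Otherwise (H) gives $x(\mathcal N^-(S))\ge|S|$. By (2), $\mathcal R(x)$ meets $I(u)$. Hence $I(v)\subseteq Q_\infty(v)$ for all $v$.

Now let $x\ge Ay$ have mass $X$. The difference $x-Ay$ has mass $\sum_vy_v(X-d_v)$. Writing it as a multiple of a probability vector $w$ gives
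$$x=\sum_vy_v\big(\mathbf 1_{\mathcal N^+(v)}+(X-d_v)w\big).$$
Lemma 1 yields $x\in W_\infty(y)$.

Conversely, suppose (H) fails at $(v,u,S)$, and pick $j\notin\mathcal N^-(S)$. Staying at $x=\mathbf 1_{\mathcal N^+(v)}+(X-d_v)e_j$ is a safe move against $e_v$. By (2), the Defender has no safe move once the Attacker goes to $u$.

(b) If (H) holds, apply (a). If it fails at $(v,u,S)$, then every $x\in Q_2(v)$ satisfies
$$|x|\ge|S|+|\mathcal N^+(v)\setminus\mathcal N^-(S)|\ge d+1.$$
For $d\le X<d+1$, the Attacker then wins from every state by gathering at $v$, although some states have safe moves. ∎

**Remark 1.** Condition (H) can be checked in polynomial time. For each edge $(v,u)$ and node $j$, it asks for a matching along edges from $\mathcal N^+(v)$ that covers $\mathcal N^+(u)\setminus\mathcal N^+(j)$. It holds for every Cayley graph whose generating set contains the identity and is closed under conjugation. Indeed, for an edge $(v,vg)$, the map $i\mapsto ig$ matches $\mathcal N^+(v)$ to $\mathcal N^+(vg)$. This class includes circulant graphs, tori and hypercubes. The cycle theorem is the case of $\mathbb Z_N$ with generators $\{0,1\}$.

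### B. General Graphs

On a general graph, a team that follows a $T$-step strategy may end up badly placed. A reserve on every node allows it to be replaced in one step.

**Lemma 2 (Relay).** *If $z,z'\ge0$ both have mass $X$, then $z'+X\mathbf 1\in\mathcal R(z+X\mathbf 1)$.*

*Proof.* For $z=Xe_i$ and $z'=Xe_j$, take a simple path from $i$ to $j$. Each node on it other than $j$ sends $X$ to its successor, and all other resource stays. The general case is the convex combination of these moves with weights $z_iz'_j/X^2$. ∎

We now run $T$ teams whose plans expire at different times.

**Lemma 3 (Staggered Teams).** *Let $T$ be finite and $X\ge\alpha_T$. If $x\in W_T(y)$ has mass $X$, then*
$$\frac{Tx+X\mathbf 1}{T+X}\in W_\infty(y).$$

*Proof.* For each Attacker state $y$, let $I(y)$ be the set of vectors
$$\frac{x^1+\dots+x^T+X\mathbf 1}{T+X},\qquad x^j\in W_j(y),\quad|x^j|=X.$$
Each of these is at least $Ay$, because $x^j\ge Ay$ and $\mathbf 1\ge Ay$.

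Let the Attacker move to $y'$. For $j\ge2$, move $x^j$ to some $\tilde x^{j-1}\in W_{j-1}(y')$, using (1). Since $X\ge\alpha_T$, Lemma 1 provides a vector $\tilde x^T\in W_T(y')$ of mass $X$. Move $x^1+X\mathbf 1$ to $\tilde x^T+X\mathbf 1$ by Lemma 2. The sum of these moves, scaled by $1/(T+X)$, ends in $I(y')$.

Thus $I(y)\subseteq W_\infty(y)$ for every $y$. Taking $x^1=\dots=x^T=x$ proves the claim. ∎

**Theorem 2 (Finite Look-Ahead).** *For every integer $T\ge1$ the following hold.*

*(a) If the Defender can survive $T+D$ steps from $(x_0,y_0)$, then it can defend indefinitely from $\big(x_0+\frac XT\mathbf 1,\ y_0\big)$.*

*(b) The critical ratios satisfy*
$$\alpha_T\ \le\ \alpha_\infty\ \le\ \frac{T+N}{T+\alpha_T}\,\alpha_T\ \le\ \Big(1+\frac NT\Big)\alpha_T .$$

*Proof.* (a) Take $x_1\in\mathcal R(x_0)\cap W_{T+D}(y_0)$. The Attacker can gather at any node $v$ in $D$ steps, so every $Q_T(v)$ contains a vector of mass $X$. Hence $X\ge\alpha_T$. The vector $x_1+\frac XT\mathbf 1$ is reachable from $x_0+\frac XT\mathbf 1$. It dominates $(Tx_1+X\mathbf 1)/(T+X)$, which lies in $W_\infty(y_0)$ by Lemma 3.

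(b) Apply Lemma 3 with $X=\alpha_T$ and $y=e_v$, for each $v$. The resulting vector has mass $\alpha_T(T+N)/(T+\alpha_T)$. ∎

**Remark 2.** Taking $T=\lceil N/\varepsilon\rceil$ determines $\alpha_\infty$ within a factor $1+\varepsilon$ and gives a strategy for indefinite defense within that factor. This requires $N$ linear programs, of size exponential in $T$.

**Remark 3 (Graphs without self-loops).** The rate $1/T$ holds on every strongly connected graph. Lemma 1 does not use loops, so we may assume that the Attacker is concentrated. Choose a positive multiple $\gamma$ of the graph's period such that any two nodes in one cyclic class are joined by a walk of length exactly $\gamma$. Only resource in the class of the Attacker's out-neighbors is ever useful, so we keep all resource there.

Use $T$ staggered teams of mass $\alpha_T/T$ and $\gamma$ convoys of mass $N\alpha_T/T$. At each step, one convoy arrives with at least $\alpha_T/T$ on every node of the class. It supplies the new team, absorbs the expired one, and returns to the same arrangement $\gamma$ steps later. Hence $\alpha_\infty\le(1+\gamma N/T)\alpha_T$.

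## V. Undecidability of Exact Winning Conditions

We now show that no computable look-ahead can replace the reserve in Theorem 2. The proof makes the Defender's allocation carry out a computation. The difficulty is that the Attacker may enter every node used for that computation, and each of those nodes must be guarded as well.

### A. Register Games and Their Graphs

A *register game* consists of the following finite data:

- a set $\Lambda$ of *labels*, and disjoint nonempty sets $P_a$ of *registers* for $a\in\Lambda$;
- directed *arcs*, each joining two registers with different labels;
- a list of *tests* $\tau=(a,S_\tau,k_\tau)$, with $S_\tau\subseteq P_a$ and $k_\tau$ a positive integer. Repetitions are allowed.

A *position* is a pair $(a,\rho)$ with $\rho\ge0$ supported on $P_a$. It *passes* if $\rho(S_\tau)\ge k_\tau$ for every test with label $a$. In each round the Attacker names a label $b\neq a$, and the Defender moves all of $\rho$ along arcs into $P_b$. A position can be *held for $T$ rounds* if it passes and the Defender can make the next $T$ positions pass.

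Given a register game and an integer $m\ge1$, we build a dDAB graph. Its nodes are defined as follows.

- Let $P=\bigcup_aP_a$. For each test, create a set $L_\tau$ of $k_\tau+1$ nodes, and let $L=\bigcup_\tau L_\tau$.
- Put $s=|P|+|L|+1$. Create a set $U$ of $s+m$ nodes, one of which is called $u^*$. Let $Z=P\cup L\cup U$.
- Take a set $\Lambda_0$ of new *idle* labels with $s|\Lambda_0|\ge2|Z|$. For each $a\in\Lambda\cup\Lambda_0$, create blocks $B_a$ and $C_a$ of $s$ nodes each. Pair each $w\in B_a$ with its own *twin* $\bar w\in C_a$.
- Let $B=\bigcup_aB_a$, $C=\bigcup_aC_a$ and $n=|B|=|C|$. The node set is $B\cup C\cup Z$.

Assign to each test $\tau$ with label $a$ its own node $t_\tau\in B_a$. Assign to each $z\in Z$ two *feeders* in the idle blocks of $B$, using no node twice. The edges are:

1. all self-loops, all edges within $B$, and all edges within $C$;
2. all edges from $C_a$ to $B_a$ for each $a$, and the edge $(w,\bar w)$ for each $w\in B$;
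3. all edges from $Z$ to $B$, and an edge from each feeder to the node it feeds;
4. all edges from $\{t_\tau\}\cup S_\tau$ to $L_\tau$, for each test $\tau$;
5. the arcs of the register game, and all edges from $u^*$ to $U$.

Items 1–3 make the graph strongly connected. For $c\in C_a$ we have $\mathcal N^+(c)=C\cup B_a$. Every node other than $u^*$ has outdegree at most $n+s$, and
$$d_{\max}=d_{u^*}=n+s+m.$$
In the next two lemmas, $X=n+s+\mu$ for a real number $\mu\ge m$.

### B. Defender and Attacker Strategies

**Lemma 4 (Defender).** *Let $1\le T\le\infty$. Suppose that each $a\in\Lambda$ has a position $(a,\rho^a)$ of mass $\mu$ that can be held for $T$ rounds. Then $\alpha_T\le X$, and $\mathbf 1_{C\cup B_a}+\rho^a\in Q_T(c)$ for all $a\in\Lambda$ and $c\in C_a$.*

*Proof.* Fix $a_0\in\Lambda$ and put $\rho^a=\rho^{a_0}$ for idle $a$. Let $\hat\rho^a$ place the amount $\rho^a(r)$ on one feeder of each register $r$. Against a concentrated Attacker, the Defender maintains a state of one of two types.

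- **Type I: the Attacker is in $C_a$.** The state is $\mathbf 1_{C\cup B_a}+\rho$, where $\rho$ is the current position in a play of the register game. If $a\in\Lambda$, this position has label $a$.
- **Type II: the Attacker is at $w\in B\cup Z$.** The state is $\mathbf 1_{\mathcal N^+(w)}+\xi$, where $\xi\ge0$ is supported on $B$ and has mass $X-d_w$. If $w\in B_a$, we also require $\xi\ge\hat\rho^a$. This is possible because then $X-d_w\ge\mu$.

Both types have mass $X$ and cover the Attacker's out-neighbors. A Type II state has at least one unit on every node of $B$. Also, any resource in $B\cup Z$ can move to any node of $B$. We check the four kinds of Attacker move.

*From $C_a$ to $C_b$.* The units on $C$ stay, and those on $B_a$ move to $B_b$. If $b\in\Lambda$ differs from the label of $\rho$, the Defender plays one round of its holding strategy. Otherwise $\rho$ stays.

*From $C_a$ to $w\in B_a$.* The unit on $\bar w$ stays, and the other units on $C$ move to their twins in $B$. If $w$ is a feeder, the unit on $w$ moves to the node it feeds. If $w=t_\tau$, then $\rho$ has label $a$ and passes $\tau$, so the unit on $w$ and $k_\tau$ units from $S_\tau$ cover $L_\tau$. In all cases $\mathcal N^+(w)\setminus B$ is now covered. The remaining resource lies in $B\cup Z$ and completes the required allocation on $B$.

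*From $w\in B\cup Z$ to $w'\in B\cup Z$.* If $w'\in B$, one unit moves from $w'$ to its twin. Each $z\in\mathcal N^+(w')\cap Z$ receives one unit from a feeder other than $w'$. These units come from distinct nodes of $B$, so they are available. If $w\in B$, the unit on $\bar w$ returns to $w$. The remaining resource lies in $B\cup Z$ and completes the required allocation on $B$.

*From $w\in B_a$ to $\bar w$.* One unit moves from each node of $B$ to its twin. The resource $\hat\rho^a$ moves to $\rho^a$, which starts a new play. The remainder has mass $X-n-\mu=s$ and lies in $B\cup Z\cup\{\bar w\}$. It can therefore move to $\mathbf 1_{B_a}$.

Each Attacker move uses at most one round of the register game. The strategy thus lasts at least $T$ steps from any starting node. ∎

For the converse, let $J_\tau$ consist of $t_\tau$, the nodes of $L_\tau$, and their feeders. Then $\mathcal N^-(L_\tau)=S_\tau\cup J_\tau$. The sets $J_\tau$ are pairwise disjoint and do not meet $P$.

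**Lemma 5 (Attacker).** *Let $a\in\Lambda$ and $c\in C_a$, and let $x\in Q_\infty(c)$ have mass $X$. The* surplus *$\rho=x-\mathbf 1_{C\cup B_a}$ is nonnegative and has mass $\mu$. Moreover:*

*(a) $\rho(S_\tau)+\rho(J_\tau)\ge k_\tau$ for each test $\tau$ with label $a$.*

*(b) For each $c'\in C$ there is a move from $x$ into $Q_\infty(c')$. In any move from $x$, all resource that ends on $P$ comes from $\rho$.*

*Proof.* The first claim follows from $\mathcal N^+(c)=C\cup B_a$. The Attacker can move to $t_\tau$, so (2) gives $x(S_\tau\cup J_\tau)\ge k_\tau+1$. The only node of $S_\tau\cup J_\tau$ in $C\cup B_a$ is $t_\tau$, which proves (a). Part (b) holds because $C\subseteq\mathcal N^+(c)$ and no edge leads from $C\cup B_a$ to $P$. ∎

### C. Simulating a Probabilistic Automaton

A probabilistic automaton has a finite state set $\Omega$, an accepting set $\Omega_+\subseteq\Omega$, and a rational row-stochastic matrix $M_\sigma$ for each letter $\sigma$ of a finite alphabet $\Sigma$. Fix a rational cutpoint $\lambda\in(0,1)$. Call a distribution $\pi$ on $\Omega$ *low* if
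$$\pi M_{\sigma_1}\cdots M_{\sigma_\ell}\mathbf 1_{\Omega_+}\le\lambda\tag{3}$$
for all $\ell\ge0$ and all words $\sigma_1\cdots\sigma_\ell$. We use the following strengthening of a theorem of Nasu and Honda [11].

**Fact 1** (Rote [10, Theorem 1(b)])**.** *There are a fixed automaton and a fixed rational cutpoint for which it is undecidable whether a given rational distribution is low.*

Given an automaton, write $\lambda=1-k/m$ with positive integers $k$ and $m$. Let $h$ be a common denominator of the matrix entries. Choose $\delta:\Omega\times\Sigma\times\mathbb Z_h\to\Omega$ so that
$$M_\sigma(q,q')=\frac1h\,\big|\{i:\delta(q,\sigma,i)=q'\}\big|.$$

Define a register game with $\Lambda=\Sigma\times\mathbb Z_h\times\{0,1\}$ and $P_a=\{a\}\times\Omega\times\mathbb Z_h$. For $b=(\sigma,j,\epsilon)\neq a$, its arcs are
$$(a,q,i)\to\big(b,\ \delta(q,\sigma,i+j),\ i'\big),\qquad q\in\Omega,\quad i,i'\in\mathbb Z_h.$$
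The Defender chooses $i$ and the Attacker chooses $j$, so either player can make $i+j$ uniform. The bit $\epsilon$ lets the Attacker repeat a pair $(\sigma,j)$.

Each label $a$ has three tests: two copies of $(a,P_a,m)$, and one test that requires mass $k$ on the registers with $q\notin\Omega_+$. Build the graph with this $m$ and take $\mu=m$, so that $X=d_{\max}$. For a distribution $\pi$, put
$$\rho^{a,\pi}(a,q,i)=\frac{m\,\pi(q)}h,\qquad x^{a,\pi}=\mathbf 1_{C\cup B_a}+\rho^{a,\pi}.$$

**Lemma 6.** *Let $a\in\Lambda$ and $c\in C_a$.*

*(a) If $\pi$ is low, then $x^{a,\pi}\in Q_\infty(c)$ and $\alpha_\infty=d_{\max}$.*

*(b) If $x\in Q_\infty(c)$ has mass $d_{\max}$, then its surplus $\rho$ is supported on $P_a$, and the distribution $\pi_x(q)=\frac1m\sum_i\rho(a,q,i)$ is low.*

*Proof.* (a) The position $(a,\rho^{a,\pi})$ passes whenever $\pi$ is low. If the Attacker names $b=(\sigma,j,\epsilon)$, the Defender can move to $\rho^{b,\pi M_\sigma}$, because $i+j$ is uniform when $i$ is. The distribution $\pi M_\sigma$ is again low. These positions can therefore be held forever, for every label, and Lemma 4 applies.

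(b) Let $\tau$ and $\tau'$ be the two copies of $(a,P_a,m)$. Since $|\rho|=m$, Lemma 5(a) places all of $\rho$ in
$$(P_a\cup J_\tau)\cap(P_a\cup J_{\tau'})=P_a.$$
We prove (3) for $\pi_x$ by induction on $\ell$, for all $a$, $c$ and $x$ at once. For $\ell=0$, Lemma 5(a) applied to the third test gives $\pi_x(\Omega_+)\le1-k/m=\lambda$.

For $\ell\ge1$ and each $j\in\mathbb Z_h$, choose a label $b_j=(\sigma_1,j,\epsilon_j)\neq a$ and a node $c_j\in C_{b_j}$. Take $x^j\in\mathcal R(x)\cap Q_\infty(c_j)$. Its surplus has mass $m$ and lies on $P_{b_j}$. By Lemma 5(b), this surplus is obtained by moving all of $\rho$ along arcs. Thus
$$\pi_{x^j}(q')=\frac1m\sum_{(q,i):\ \delta(q,\sigma_1,i+j)=q'}\rho(a,q,i).$$
Averaging over $j$ gives $\frac1h\sum_j\pi_{x^j}=\pi_xM_{\sigma_1}$. By induction, each $\pi_{x^j}$ satisfies (3) for the word $\sigma_2\cdots\sigma_\ell$. So does their average, which completes the induction. ∎

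**Theorem 3 (Undecidability).**

*(a) There are a fixed graph and a fixed concentrated state $y_0$ for which it is undecidable whether the Defender wins from $(x_0,y_0)$, given a rational $x_0$ of mass $d_{\max}$.*

*(b) It is undecidable whether a given graph satisfies $\alpha_\infty=d_{\max}$.*

*(c) No computable function $f$ satisfies $\alpha_{f(N)}=\alpha_\infty$ on all graphs.*

*Proof.* (a) Build the graph from the automaton of Fact 1. Fix $a\in\Lambda$ and $c\in C_a$, and let $y_0=e_c$. Given $\pi$, take $x_0=x^{a,\pi}$. If $\pi$ is low, then staying at $x_0$ is a winning first move by Lemma 6(a).

Conversely, let $x_1\in\mathcal R(x_0)\cap Q_\infty(c)$. By Lemma 6(b), $x_1$ has mass $m$ on $P_a$. The only edges from the support of $x_0$ into $P_a$ are self-loops, so $x_1$ agrees with $x_0$ on $P_a$. Hence $\pi=\pi_{x_1}$ is low.

(b) Given $\pi$, add to the automaton a reset letter whose matrix has every row equal to $\pi$. If $\pi$ is low for the original automaton, it remains low for the new one. If any distribution is low for the new automaton, then words beginning with the reset letter show that $\pi$ is low for the original. By Lemma 6, the graph of the new automaton has $\alpha_\infty=d_{\max}$ exactly when some distribution is low. Fact 1 now applies.

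(c) Given such an $f$, we could compute $\alpha_\infty$ exactly by linear programming, contradicting (b). ∎

## VI. Illustrative Examples

Two examples show that each of the factors $1/T$ and $N$ in Theorem 2 is needed.

### A. A Graph with Slow Convergence

**Theorem 4 (Optimal Rate).** *There is a fixed graph on which $\alpha_\infty-\alpha_T\ge\frac1{2T+2}$ for every integer $T\ge1$.*

*Proof.* Take two labels, each with registers numbered $1,\dots,5$. From either label to the other, include the arcs
$$1\to1,\quad2\to2,\quad2\to3,\quad2\to4,\quad3\to5,\quad4\to5,\quad5\to5.$$
For each label, test the sets $\{2,3,4,5\}$, $\{1,3\}$ and $\{1,4\}$ with threshold $1$, listing each test twice. Build the graph with $m=1$, and write $\mu=2-\eta$.

The Defender can make the position after $t$ rounds equal to
$$\big(1-\eta,\ \ 1-2\eta(t+1),\ \ \eta,\ \ \eta,\ \ 2\eta t\big)$$
as long as $2\eta(t+1)\le1$. These positions pass, so Lemma 4 gives $\alpha_T\le n+s+2-\frac1{2T+2}$.

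It remains to prove $\alpha_\infty\ge n+s+2$. Otherwise $\alpha_\infty=n+s+2-\eta$ with $0<\eta\le1$, since $\alpha_\infty\ge d_{\max}=n+s+1$. Let the Attacker alternate between the two non-idle blocks of $C$, while a Defender of mass $\alpha_\infty$ stays in the sets $Q_\infty$. At time $t$, let $p_t(i)$ be the surplus on register $i$ of the current label, and let $o_t$ be all remaining surplus.

For $i\in\{3,4\}$, add the inequalities of Lemma 5(a) for both copies of $\{2,3,4,5\}$ and both copies of $\{1,i\}$. The four sets $J_\tau$ are disjoint and lie outside $P$, so
$$2(2-\eta-o_t)+2p_t(i)+o_t\ge4.$$
Therefore $p_t(3)+p_t(4)\ge2\eta+o_t$ for every $t$. By Lemma 5(b) and the choice of arcs,
$$p_{t+1}(2)+p_{t+1}(3)+p_{t+1}(4)\le p_t(2)+o_t.$$
Together these show that the nonnegative quantity $p_t(2)+o_t$ falls by at least $2\eta$ at every step, which is impossible. ∎

In particular, the recursion (1) never stabilizes on this graph.

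### B. Graphs That Need a Long Look-Ahead

Take $N=2k$ nodes $v_1,\dots,v_k,w_1,\dots,w_k$. Include all self-loops, the edges $v_i\to v_{i+1}$ for $i<k$, and the edges $v_i\to w_i$ and $w_i\to v_1$ for all $i$.

At most $4T$ nodes can be reached within $T$ steps from any node. Keeping one unit on each of them shows that $\alpha_T\le4T$.

Now let the Attacker walk from $v_1$ to $v_k$. The Defender needs one unit on $w_i$ at step $i$. For $j>i$, the distance from $w_i$ to $w_j$ is $j+1>j-i$, so no resource serves two of these demands. Hence $\alpha_\infty\ge k$ and
$$\frac{\alpha_\infty}{\alpha_T}\ge\frac N{8T}.$$
A horizon proportional to $N$ is thus necessary for $\alpha_T$ to be within a constant factor of $\alpha_\infty$, even when $d_{\max}=3$.

## VII. Conclusion

We have determined how the cycle theorem of [1] extends to strongly connected graphs with self-loops. Every safe move is winning exactly when the matching condition (H) holds. On all such graphs, finite survival certifies indefinite defense after a small reinforcement, and the critical ratios converge at the optimal worst-case order $1/T$. Without reinforcement, the winner is undecidable.

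*Future work.* Our reduction uses one-way edges and large outdegrees. It remains open whether the exact game is decidable on undirected graphs, or on graphs of outdegree three. The complexity of approximating $\alpha_\infty$ is also open.
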